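\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}

\title[Optimal Stopping of a Diffusion and Its Maximum]{A Short Proof of the Integral Formula for Optimal Stopping of a Diffusion and Its Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Egami and Oryu considered the optimal stopping of a diffusion and its running maximum, with an absorbing boundary that moves with the maximum. For a start at the maximum, they wrote the value as a supremum of explicit integrals. We give a short proof that replaces excursion theory by the optional stopping theorem and covers all stopping times. The diffusion is regular and does not reach the ends of its interval, the running reward is integrable, and the terminal reward is nonnegative; otherwise the rewards and the boundary need only be Borel. At this generality the formula requires one more term, for stopping at the maximum. The term can be dropped if the terminal reward is lower semicontinuous on the diagonal and the reciprocal of the absorption depth is locally integrable. The closed form that Egami and Oryu derive from the integral is false as stated. We give a counterexample and prove it under different hypotheses.
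\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; diffusions; running maximum; drawdown.\\
Mathematics Subject Classification (2020): Primary: 60G40. Secondary: 60J60, 60G44.}

\section{Introduction}

Let $X$ be a diffusion on an interval $\II=(r_0,r)$, let $S$ be its running maximum, and let $Y=S-X$. The process is absorbed at the time
\[
\zeta:=\inf\{t\ge0: Y_t>b(S_t)\}.
\]
Given a running reward $f$, a terminal reward $g\ge0$ and a discount rate $q\ge0$, the problem is to find
\begin{equation}\label{eq:problem}
\bar V(x,s):=\sup_{\tau\le\zeta}\E^{x,s}\left[\int_0^\tau e^{-qt}f(X_t,S_t)\,\diff t+\1_{\{\tau<\infty\}}e^{-q\tau}g(X_\tau,S_\tau)\right].
\end{equation}
Since $S$ does not move until $X$ returns to it, the essential case is $x=s$, and this is the case we treat. Write $V=\bar V-\bar f$, where $\bar f$ is the $q$-potential of $f$, and let $F=\psi/\varphi$ be the ratio of the fundamental solutions of $X$. The general result of Egami and Oryu \cite[Proposition 3.1]{EO1} is the formula
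\begin{equation}\label{eq:EO}
\begin{split}
V(s,s)=\sup_l\int_s^r&\frac{\varphi(s)}{\varphi(m-l(m))}\exp\left(-\int_s^m\frac{F'(a)\,\diff a}{F(a)-F(a-l(a))}\right)\\
&\times\frac{F'(m)\,(g-\bar f)(m-l(m),m)}{F(m)-F(m-l(m))}\,\diff m .
\end{split}
\end{equation}
Here $l\le b$ stands for the \emph{threshold rule} that stops when $Y$ exceeds $l(S)$. The formula is stated for first entry times of $(X,S)$ in \cite{EO1}, and for all stopping times, without absorption, in \cite{EO2}. Both papers evaluate threshold rules by a change of measure, the Poisson point process of excursions, and a theorem of Pistorius \cite{Pistorius} on reflected L\'evy processes. For the sufficiency of such rules they appeal to dynamic programming and the one-dimensional theory of Dayanik and Karatzas \cite{DK}.

Our proof rests on one observation: the local martingale $e^{-qt}(\psi-F(m)\varphi)(X_t)$ vanishes when $X$ hits $m$. Optional stopping then gives a linear relation for the discounted law of $(S_\tau,Y_\tau)$. For a threshold rule, the relation is a first-order linear differential equation whose solution is the exponential in \eqref{eq:EO}. For any other stopping time, it says that $\tau$ acts like a randomized threshold, and a rapidly oscillating deterministic threshold does as well in the limit.

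The ingredients have a history. The law of a diffusion at a drawdown time is due to Lehoczky \cite{Lehoczky}, who discretized the levels of the maximum. Fitzsimmons \cite{Fitz} and Salminen and Vallois \cite{SV} derive it from excursion theory, and Landriault, Li and Zhang \cite{LLZ} from bounds by two-sided exit problems. Another route is stochastic calculus for the pair $(X,S)$; see Az\'ema and Yor \cite{AY} and, for Borel thresholds, Cheridito, Nikeghbali and Platen \cite{CNP}. Closest to us is Rogers \cite{Rogers}: our Lemma \ref{lem:balance} is the discounted form of his relation between the maximum and the terminal value of a continuous martingale. Reading off the law of the maximum from such a relation is also a known idea; see \cite{AY} and Ob\l\'oj and Yor \cite{OY}. The oscillation argument is the chattering lemma of control theory; see Warga \cite{Warga}. For the free-boundary approach to these stopping problems, we refer to Shepp and Shiryaev \cite{SS} and Peskir \cite{Peskir}.

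Our contribution is to obtain both inequalities in \eqref{eq:EO} from that one relation. We use no excursion theory, no stochastic calculus for $S$, no dynamic programming and no regularity of $V$. The argument also shows that two statements of \cite{EO1} need correction. First, for rewards that are merely Borel, \eqref{eq:EO} misses the possibility of stopping at the maximum. Proposition \ref{prop:main} includes the missing term, and gives \eqref{eq:EO} itself when $g$ is lower semicontinuous on the diagonal and $1/b$ is locally integrable. Second, the closed form in \cite[Proposition 3.2]{EO1} fails even for a constant reward, so it cannot be proved as stated. Proposition \ref{prop:closed} gives conditions under which it is valid.

Section \ref{sec:model} sets up the model, and Section \ref{sec:solution} contains the proofs. Section \ref{sec:app} treats geometric Brownian motion and gives the counterexample.

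\section{Mathematical Model}\label{sec:model}

Let $X$ be a regular diffusion on $\II=(r_0,r)$ that solves
\[
\diff X_t=\mu(X_t)\,\diff t+\sigma(X_t)\,\diff B_t
\]
and is strong Markov for a filtration $(\mathcal F_t)$ satisfying the usual conditions. As is standard, $\sigma\ne0$ and $(1+|\mu|)/\sigma^2$ is locally integrable. The endpoints are not reached in finite time. (Their behavior is left unspecified in \cite{EO1}; in \cite{EO2} they are natural.) Under $\p^{x,s}$ we have $X_0=x\le s$ and $S_t=s\vee\max_{a\le t}X_a$.

The function $b:\II\to[0,\infty]$ is Borel; the choice $b=\infty$ means no absorption. The rewards $f$ and $g$ are real-valued and Borel, $g\ge0$, and $\E^{x,s}\int_0^\infty e^{-qt}|f(X_t,S_t)|\,\diff t<\infty$ for all $x\le s$. Set
\[
\bar f(x,s):=\E^{x,s}\int_0^\infty e^{-qt}f(X_t,S_t)\,\diff t,\qquad h:=g-\bar f .
\]
From now on $s\in\II$ is fixed, $\p:=\p^{s,s}$, and $T_m:=\inf\{t\ge0:X_t=m\}$.

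\subsection{Strategies and Their Payoffs}
Let $u(\tau)$ be the expectation in \eqref{eq:problem} under $\p$, minus $\bar f(s,s)$. The strong Markov property gives
\begin{equation}\label{eq:u}
u(\tau)=\E\big[e^{-q\tau}h(X_\tau,S_\tau);\,\tau<\infty\big],\qquad V(s,s)=\sup_{\tau\le\zeta}u(\tau),
\end{equation}
and shows that the contribution of $\bar f$ is integrable. Thus $u(\tau)\in(-\infty,\infty]$.

Suppose that $\tau_n\to\tau$ a.s.\ and that $\liminf_n g(X_{\tau_n},S_{\tau_n})\ge g(X_\tau,S_\tau)$ on $\{\tau<\infty\}$. The latter holds, in particular, if $\tau_n=\tau$ eventually on that event. Dominated convergence for $f$ and Fatou's lemma for $g$, applied in \eqref{eq:problem}, give
\begin{equation}\label{eq:fatou}
u(\tau)\le\liminf_n u(\tau_n).
\end{equation}

\subsection{Facts about Diffusions}
We use three facts. The first two are classical \cite{BS,IM}, and the third follows from the continuity of paths.
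\begin{itemize}
\item[(D1)] The process $X$ leaves each compact subinterval of $\II$ in finite time. Started at $x$, it enters $(r_0,x)$ immediately.
\item[(D2)] There are $C^1$ functions $\varphi>0$ and $\psi$ such that $e^{-qt}\varphi(X_t)$ and $e^{-qt}\psi(X_t)$ are local martingales and $F:=\psi/\varphi$ has $F'>0$.
\item[(D3)] If $Y_t>0$, then $S$ is constant in a neighborhood of $t$.
\end{itemize}
For $q>0$, the functions $\varphi$ and $\psi$ are the positive decreasing and increasing solutions of $\frac12\sigma^2v''+\mu v'=qv$. For $q=0$ any pair as in (D2) will do, for instance $\varphi=1$ and a scale function $\psi$.

\section{Explicit Solution}\label{sec:solution}

Call a depth $z$ \emph{allowed} at level $m$ if $0\le z\le b(m)$ and $m-z\in\II$. For $z\ge0$ with $m-z\in\II$, put
\[
H(m,z):=\frac{F'(m)}{F(m)-F(m-z)}\in(0,\infty],\qquad G(m,z):=\frac{\varphi(s)}{\varphi(m-z)}\,h(m-z,m),
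\]
and for a Borel function $l$ put $\Lambda_l(m):=\int_s^mH(a,l(a))\,\diff a$.

For $c\in[s,r)$, let $\LL(c)$ be the set of Borel functions $l$ on $[s,c)$ with allowed values and $\Lambda_l(c)<\infty$. Since $F'$ is continuous and positive, the last condition says that $1/l$ is integrable on $[s,c)$. Let $\LL$ be the set of functions on $[s,r)$ whose restrictions lie in every $\LL(c)$. For $l\in\LL$ and $l\in\LL(c)$ respectively, the threshold rules are
\[
\tau_l:=\inf\{t\ge0:Y_t>l(S_t)\}\quad\text{and}\quad\tau_{l,c}:=T_c\wedge\inf\{t<T_c:Y_t>l(S_t)\}.
\]
Both are first entry times of $(X,S)$, and both are at most $\zeta$. The case $c=s$ is immediate stopping.

\subsection{The Basic Relation}
Call a stopping time $\tau$ \emph{confined} if $X$ stays in a fixed compact subset of $\II$ up to time $\tau$. Then $\tau<\infty$ a.s., and the local martingales in (D2) are bounded up to $\tau$. Hence
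\[
\diff\p^\tau:=e^{-q\tau}\frac{\varphi(X_\tau)}{\varphi(s)}\,\diff\p
\]
defines a probability equivalent to $\p$, and $u(\tau)=\E^\tau[G(S_\tau,Y_\tau)]$.

\begin{lemma}\label{lem:balance}
Let $\tau$ be confined and $p(m):=\p^\tau(S_\tau\ge m)$. Then, as measures on $[s,r)$,
\begin{equation}\label{eq:balance}
\E^\tau\big[F(S_\tau)-F(X_\tau);\,S_\tau\in\diff m\big]=p(m)F'(m)\,\diff m .
\end{equation}
\end{lemma}

\begin{proof}
Fix $m\in[s,r)$. The local martingale $N_t=e^{-qt}\varphi(X_t)(F(X_t)-F(m))$ vanishes at $T_m$, and $\{T_m\le\tau\}=\{S_\tau\ge m\}$. By optional stopping, $\E[N_\tau;S_\tau\ge m]=\E[N_\tau-N_{\tau\wedge T_m}]=0$. This says that $\E^\tau[F(X_\tau)-F(m);S_\tau\ge m]=0$, so
\[
\E^\tau\big[F(S_\tau)-F(X_\tau);\,S_\tau\ge m\big]=\E^\tau\big[(F(S_\tau)-F(m))^+\big]=\int_m^rp(a)F'(a)\,\diff a .
\]
The two finite measures in \eqref{eq:balance} therefore have the same tails.
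\end{proof}

\subsection{Threshold Rules}

\begin{lemma}\label{lem:threshold}
For $l\in\LL(c)$ and $l\in\LL$ respectively,
\begin{align}
u(\tau_{l,c})&=J(l,c):=\int_s^c(GH)(m,l(m))\,e^{-\Lambda_l(m)}\,\diff m+G(c,0)\,e^{-\Lambda_l(c)},\label{eq:J}\\
u(\tau_l)&=\int_s^r(GH)(m,l(m))\,e^{-\Lambda_l(m)}\,\diff m .\label{eq:I}
\end{align}
\end{lemma}

The right side of \eqref{eq:I} is the integral in \eqref{eq:EO}.

\begin{proof}
The bound $l\le b$ plays no part in this proof. Treating $h^+$ and $h^-$ separately in \eqref{eq:u}, we may take $h$ to be any nonnegative Borel function. Let $\tau=\tau_{l,c}$, and suppose first that $\inf_m(m-l(m))>r_0$, so that $\tau$ is confined. By (D3), $Y_\tau=l(S_\tau)$ whenever $Y_\tau>0$. Since $l>0$ a.e., dividing \eqref{eq:balance} by $F(m)-F(m-l(m))$ gives
\begin{equation}\label{eq:density}
\p^\tau(S_\tau\in\diff m,\,Y_\tau>0)=H(m,l(m))\,p(m)\,\diff m\qquad\text{on }[s,c).
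\end{equation}
If $\inf l>0$, then $Y_\tau>0$ on $\{S_\tau<c\}$, and \eqref{eq:density} reads $-\diff p=H(m,l(m))\,p\,\diff m$. As $p(s)=1$, we get $p=e^{-\Lambda_l}$ on $[s,c]$. The remaining mass $p(c)$ sits at $(S_\tau,Y_\tau)=(c,0)$. This is \eqref{eq:J}.

The other cases follow by monotone limits. If $\inf l=0$, the rules $\tau_n=\tau_{l\vee(1/n),c}$ decrease to $\tau$, the events $\{T_m\le\tau_n\}$ decrease to $\{T_m\le\tau\}$, and the densities $\diff\p^{\tau_n}/\diff\p$ converge boundedly. So again $p=e^{-\Lambda_l}$. The measure \eqref{eq:density} then has mass $1-p(c)=\p^\tau(S_\tau<c)$. Hence $Y_\tau>0$ a.s.\ on $\{S_\tau<c\}$, and \eqref{eq:J} follows as before.

For general $l\in\LL(c)$, take $\alpha\in(r_0,s)$ and $l_\alpha(m)=l(m)\wedge(m-\alpha)$, so that $\tau_{l_\alpha,c}=\tau\wedge\inf\{t:X_t<\alpha\}$. Apply \eqref{eq:J} to $l_\alpha$ and the reward $h(x,m)\1_{\{x>\alpha\}}$. As $\alpha\downarrow r_0$ we have $\Lambda_{l_\alpha}\downarrow\Lambda_l$, and the two sides increase to those of \eqref{eq:J} for $l$ and $h$. Finally, to get \eqref{eq:I}, apply \eqref{eq:J} to $h(x,m)\1_{\{m<c\}}$ and let $c\uparrow r$.
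\end{proof}

\subsection{General Stopping Times}
We need the chattering lemma in the following elementary form. Here $\{a\}$ is the fractional part of $a$.

\begin{lemma}\label{lem:chatter}
Let $k$ be Borel and integrable on $[s,c)\times[0,1)$, and let $\bar k(m)=\int_0^1k(m,w)\,\diff w$. Then
\[
\Delta_n(w):=\sup_{s\le y\le c}\left|\int_s^y\big(k(m,\{nm+w\})-\bar k(m)\big)\,\diff m\right|\longrightarrow0\quad\text{in }L^1[0,1).
\]
\end{lemma}

\begin{proof}
If $k$ is the indicator of a rectangle, full periods cancel and $\Delta_n\le1/n$. Linear combinations of such indicators are dense in $L^1$. This suffices, because $\Delta_n$ is subadditive in $k$ and $\int_0^1\Delta_n\,\diff w\le2\|k\|_1$ by Fubini's theorem.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:main}
In the setting of Section \ref{sec:model}, the following hold.
\begin{itemize}
\item[(a)] $V(s,s)=\sup\{J(l,c):c\in[s,r),\ l\in\LL(c)\}$.
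\item[(b)] If $g$ is lower semicontinuous at each point $(m,m)$ and $1/b$ is locally integrable on $[s,r)$, then \eqref{eq:EO} holds, with the supremum over $l\in\LL$.
\end{itemize}
In particular, first entry times of $(X,S)$ give the same value as all stopping times.
\end{proposition}

\begin{proof}
(a) Let $J^*$ be the supremum. Lemma \ref{lem:threshold} gives $V(s,s)\ge J^*$, so we must show that $u(\tau)\le J^*$ for every $\tau\le\zeta$.

\emph{Step 1: truncation.} By monotone convergence we may assume that $g$ is bounded. By \eqref{eq:fatou}, stopping also at the exit from a large compact interval, we may assume that $\tau$ is confined. Let $c$ be the essential supremum of $S_\tau$. If $\p(S_\tau=c)=0$, then $\tau\wedge T_{c'}=\tau$ eventually as $c'\uparrow c$, and by \eqref{eq:fatou} it suffices to treat $\tau\wedge T_{c'}$. So we may assume that $S_\tau\le c$ and $p(c)>0$.

\emph{Step 2: $\tau$ acts like a randomized threshold.} By (D3) and $\tau\le\zeta$, the depth $Y_\tau$ is allowed at level $S_\tau$. Weight the $\p^\tau$-law of $(S_\tau,Y_\tau)$ by $F(S_\tau)-F(X_\tau)$. By \eqref{eq:balance}, the resulting measure has first marginal $pF'\,\diff m$. Let $Z(m,\cdot)$ be the conditional quantile function of the second coordinate. It is jointly Borel on $[s,c)\times[0,1)$, and it is positive and allowed outside a null set, on which we set $Z=0$. Write $\langle k\rangle(m):=\int_0^1k(m,Z(m,w))\,\diff w$. Removing the weight gives, for Borel $k\ge0$, the analogue of \eqref{eq:density}:
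\begin{equation}\label{eq:relaxed}
\E^\tau\big[k(S_\tau,Y_\tau);\,Y_\tau>0\big]=\int_s^c\langle kH\rangle(m)\,p(m)\,\diff m .
\end{equation}
Since $p\ge p(c)>0$, the choices $k=1$ and $k=|G|$ show that $\langle H\rangle$ and $\langle|G|H\rangle$ are integrable. Put
\[
\Lambda(m):=\int_s^m\langle H\rangle(a)\,\diff a,\qquad\rho(\diff y):=e^{\Lambda(y)}\,\p^\tau(S_\tau\in\diff y,\,Y_\tau=0).
\]
By \eqref{eq:relaxed}, the law of $S_\tau$ is $-\diff p=p\,\diff\Lambda+e^{-\Lambda}\diff\rho$. The product rule gives $p(m)=e^{-\Lambda(m)}\rho[m,c]$, and $m=s$ shows that $\rho$ is a probability. Substituting into \eqref{eq:relaxed} and using Fubini's theorem, we obtain
\begin{equation}\label{eq:mixture}
u(\tau)=\E^\tau[G(S_\tau,Y_\tau)]=\int_{[s,c]}\left[\int_s^y\langle GH\rangle(m)\,e^{-\Lambda(m)}\,\diff m+G(y,0)\,e^{-\Lambda(y)}\right]\rho(\diff y).
\end{equation}

\emph{Step 3: removing the randomization.} Apply Lemma \ref{lem:chatter} to $H$, $|G|H$ and $e^{-\Lambda(m)}GH$, each evaluated at $(m,Z(m,w))$. Choose a subsequence and a value of $w$ for which all three errors are finite and tend to zero, and set
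\[
l_n(m):=Z(m,\{nm+w\}).
\]
The first error shows that $l_n\in\LL(c)$ and $\Lambda_{l_n}\to\Lambda$ uniformly. The second shows that $\int_s^c(|G|H)(m,l_n(m))\,\diff m$ stays bounded, so replacing $\Lambda_{l_n}$ by $\Lambda$ changes $J(l_n,y)$ by $o(1)$. The third then shows that $J(l_n,y)$ converges to the bracket in \eqref{eq:mixture}, for each $y\in[s,c]$. Hence the bracket is at most $J^*$, and so is $u(\tau)$.

(b) By \eqref{eq:I}, each integral in \eqref{eq:EO} is at most $V(s,s)$. Conversely, extend $l\in\LL(c)$ by $l_n(m)=b(m)\wedge(1/n)$ for $m\ge c$. Then $l_n\in\LL$ for large $n$. We have $\tau_{l_n}=\tau_{l,c}$ unless $\tau_{l,c}=T_c<\infty$, and on that event $\tau_{l_n}\downarrow T_c$ by (D1). Since $g$ is lower semicontinuous at $(c,c)$, \eqref{eq:fatou} gives $J(l,c)\le\liminf_nu(\tau_{l_n})$. Now use (a).
\end{proof}

\begin{remark}[On the hypotheses in (b)]
Neither can simply be omitted. If $f=0$ and $g(x,m)=\1_{\{m=s\}}$, then $V(s,s)=1$, while every integral in \eqref{eq:EO} is zero. If $1/b$ is not locally integrable, then $\LL$ is empty. Nor can one admit all Borel $l\le b$ with the convention $e^{-\infty}=0$. A threshold with $0<l(m)\le m-s$ for $m>s$ would give the integral zero, whereas $V(s,s)=-\E[e^{-q\zeta}]/q<0$ for Brownian motion with $f=b=1$, $g=0$ and $q>0$.
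\end{remark}

\begin{remark}[On payment at absorption]
Like the reduced problem \cite[(2.4)]{EO1}, from which \eqref{eq:EO} is derived there, \eqref{eq:problem} pays $g$ for stopping on the boundary. The initial formulation \cite[(2.1)]{EO1} pays $g$ only if $\tau<\zeta$. It is covered as well. Put $\chi(x,m)=\p^{x,m}(\zeta>0)$. This function is Borel, since by (D3) $\zeta$ can be computed along rational times, and it equals $\1_{\{m-x<b(m)\}}$ for $x<m$. For $\tau\le\zeta$, the strong Markov property gives $\p(\tau<\zeta\mid\mathcal F_\tau)=\chi(X_\tau,S_\tau)$ on $\{\tau<\infty\}$. So that formulation is \eqref{eq:problem} with $g\chi$ in place of $g$.

If $g$ is lower semicontinuous and $b$ is locally bounded away from zero, the factor $\chi$ does not change the value. Indeed, let $\zeta_n$ be the absorption time for $(1-1/n)b$, $n\ge2$. By (D3), $\zeta_n<\zeta$ whenever $\zeta_n<\infty$, and $Y=b(S)>0$ at the time $\lim_n\zeta_n$ if that time is finite. Hence $\zeta_n\uparrow\zeta$ a.s.\ by (D1), and \eqref{eq:fatou} applies to $\tau\wedge\zeta_n$.
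\end{remark}

\subsection{A Closed Form}
Let $\kappa$ be a continuous function on $[s,r)$ with $\kappa(m)<H(m,z)$ for all allowed $z$, and put
\begin{equation}\label{eq:R}
R(m):=\sup_{z\text{ allowed at }m}\ \frac{\varphi(m)}{\varphi(m-z)}\cdot\frac{h(m-z,m)}{1-\kappa(m)/H(m,z)} .
\end{equation}
For $\kappa=-\varphi''/\varphi'$, the factor $(1-\kappa/H)^{-1}$ is the function $Q$ of \cite[Proposition 3.2]{EO1}. That proposition asserts that $V(s,s)=R(s)$ for this $\kappa$ whenever $h$ is nondecreasing in its second argument and $\log\varphi$ is strictly convex. Section \ref{sec:counter} refutes the assertion. The following version is true.

\begin{proposition}\label{prop:closed}
Suppose that the supremum in \eqref{eq:R} is attained at $l^*(m)$ for each $m\in[s,r)$, and that
\begin{itemize}
\item[(i)] $R/\varphi$ is differentiable on $[s,r)$, with $(R/\varphi)'=\kappa R/\varphi$;
\item[(ii)] either $l^*(s)=0$, or $l^*\in\LL$ and $e^{-\Lambda_{l^*}(c)}R(c)/\varphi(c)\to0$ as $c\uparrow r$.
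\end{itemize}
Then $V(s,s)=R(s)$. The time $0$ is optimal in the first case of {\rm(ii)}, and $\tau_{l^*}$ in the second.
\end{proposition}

\begin{proof}
Let $W=\varphi(s)R/\varphi$. By \eqref{eq:R} and (i), $G(m,0)\le W(m)$, and $GH\le WH-W'$ at every allowed $z>0$. So for $l\in\LL(c)$,
\[
(GH)(m,l(m))\,e^{-\Lambda_l(m)}\le-\big(We^{-\Lambda_l}\big)'(m)\quad\text{for a.e. }m.
\]
Integration gives $J(l,c)\le W(s)=R(s)$, and Proposition \ref{prop:main}(a) gives $V(s,s)\le R(s)$. If $l^*(s)=0$, then $R(s)=h(s,s)=u(0)$. In the second case of (ii), the display is an equality for $l^*$, and \eqref{eq:I} gives $u(\tau_{l^*})=R(s)$.
\end{proof}

For $\kappa=-\varphi''/\varphi'$, condition (i) says that $R\varphi'/\varphi$ is constant. This is a restriction on the reward, and it does not follow from the hypotheses of \cite{EO1}.

\section{Application}\label{sec:app}

Let $\diff X_t=\mu X_t\,\diff t+\sigma X_t\,\diff B_t$ on $(0,\infty)$, let $q>0$, and let $b(m)=(1-\beta)m$ with $\beta\in[0,1)$. There is no absorption when $\beta=0$. Here $\varphi(x)=x^{\gamma_0}$ and $\psi(x)=x^{\gamma_1}$, where $\gamma_0<0<\gamma_1$ are the roots of $\frac12\sigma^2\gamma(\gamma-1)+\mu\gamma=q$.

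\subsection{Homogeneous Rewards}

\begin{corollary}\label{cor:gbm}
Suppose that $h(\xi m,m)=m^\eta h(\xi,1)$ for all $m>0$ and $\xi\in(0,1]$, where $\eta<\gamma_1$. Then
\begin{equation}\label{eq:gbm}
V(s,s)=s^\eta\max_{\xi\in[\beta,1],\ \xi>0}\ \frac{(\gamma_1-\gamma_0)\,h(\xi,1)}{(\gamma_1-\eta)\,\xi^{\gamma_0}+(\eta-\gamma_0)\,\xi^{\gamma_1}},
\end{equation}
provided that the maximum is attained.
\end{corollary}

\begin{proof}
Take $\kappa(m)=(\eta-\gamma_0)/m$. For $z=(1-\xi)m$,
\[
H(m,z)=\frac{\gamma_1-\gamma_0}{m\,(1-\xi^{\gamma_1-\gamma_0})}\ge\frac{\gamma_1-\gamma_0}{m}>\kappa(m),
\]
and $R(m)$ is the right side of \eqref{eq:gbm} with $m$ in place of $s$. Thus $R/\varphi$ is a multiple of $m^{\eta-\gamma_0}$, which is (i). A maximizer $\xi^*$ gives $l^*(m)=(1-\xi^*)m$. If $\xi^*=1$, then $l^*(s)=0$. Otherwise $l^*\in\LL$ and $e^{-\Lambda_{l^*}(c)}\le(s/c)^{\gamma_1-\gamma_0}$, so (ii) follows from $\eta<\gamma_1$.
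\end{proof}

The choice $\kappa=-\varphi''/\varphi'$ corresponds to $\eta=1$. The closed form of \cite{EO1} is therefore correct for the lookback rewards $h(x,m)=m-kx$, $k\in[0,1]$, with $\gamma_1>1$, to which it is applied there. The case $k=\beta=0$ is the Russian option of \cite{SS}.

\subsection{A Counterexample}\label{sec:counter}
Take $\mu=0$, $\sigma=q=1$ and $\beta\le1/2$, so that $\varphi(x)=1/x$ and $\psi(x)=x^2$. Let $f=0$ and $g=1$. Both hypotheses of \cite[Proposition 3.2]{EO1} hold, and clearly $V(s,s)=1$. However, with $\kappa(s)=-\varphi''(s)/\varphi'(s)=2/s$ and $z=(1-\xi)s$, the expression maximized in \eqref{eq:R} is
\[
\frac{3\xi}{1+2\xi^3},
\]
which equals $54/43>1$ at $\xi=2/3$. Hence $R(s)>V(s,s)$.

Strict monotonicity does not help. If $g$ is a strictly increasing function of $m$ alone with values in $[1,6/5]$, then $V(s,s)\le6/5<54/43\le R(s)$. With $\beta=0$, this example also refutes the corresponding statement without absorption, \cite[Proposition 4.1]{EO2}.

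\end{document}
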